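\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{nota}[thm]{Notation}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\begin{abstract}
The confusability multigraph of a completely positive map on a finite dimensional C* algebra $M$ has a weighted edge indicator, an element of $M\otimes M^{op}$ which counts its edges. We divide this count by the dimension of the output space and ask whether the convex hull of the resulting operators is closed. Among noncommutative algebras $M$, we show that this happens exactly for $M=M_2$. For a qubit input, even label algebras of type $\mathrm{II}_1$ give nothing outside this hull, although no fixed bound on the size of the matrix blocks suffices. The proof shows that extremal multigraphs satisfy inhomogeneous Sklyanin relations, and then uses potential theory on an elliptic curve.
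\end{abstract}
\title{Edge counts of confusability multigraphs on a qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{\textbf{Introduction}}
The confusability graph of a channel records which inputs can lead to a common output, and its quantum version is an operator system (\cite{DSW}). Hossain and Bhattacharya (\cite{HB}) refined it to a quantum multigraph whose vertices form the input algebra $M$ and whose edges are labeled by an algebra $N$, the opposite of the output algebra. They attach to such a multigraph $V$ a positive element $\mathcal S_V\in M\otimes M^{op}$, its weighted edge indicator. For a classical channel, $\mathcal S_V(x_1,x_2)$ is the number of outputs reachable from both $x_1$ and $x_2$.

Once edges can be counted, one can pose extremal problems. Fix the inputs, let the outputs vary, and maximize a linear function of the number of edges per label. Classically an optimal multigraph always exists. Each label contributes a clique on a subset of the inputs, so the convex hull of the normalized counts is a polytope, the correlation polytope of \cite{Pi}. A quantum label algebra can have matrix blocks of any size, and it is no longer clear that an optimum exists. We therefore ask:
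\begin{center}
\emph{For which noncommutative input algebras is every linear extremal\\ problem on edge counts solved by a finite multigraph?}
\end{center}

Our answer is that $M_2$ is the only one (theorem \ref{final}). To be precise, let $\E(M)$ be the convex hull of the normalized edge counts of confusability multigraphs of completely positive maps on $M$. Its closure is also the closure of the normalized counts of trace preserving maps. We prove that $\E(M_2)$ is compact, and that it already contains the counts obtained from arbitrary tracial von Neumann algebras of labels. Blocks of unbounded size are needed to fill $\E(M_2)$ (proposition \ref{unbounded}). However, they are needed only where classical labels are almost optimal: if quantum labels beat classical ones by more than $\varepsilon$ on a normalized problem, then one block of size bounded in terms of $\varepsilon$ solves that problem exactly (theorem \ref{qubit}). For $\dim M\geq 5$ the set $\E(M)$ is not closed (proposition \ref{five}).

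The closest earlier work concerns commutative inputs, where $\E(\mathbb C^n)$ is the set of synchronous quantum correlations with $n$ questions and two answers. Russell showed that finite dimensions suffice for $n=3$ (\cite{Ru1}, \cite{Ru2}). Dykema, Paulsen and Prakash showed that the set is not closed for $n=5$ (\cite{DPP}; see \cite{MR} for $n\geq5$), using the results of \cite{KRS} on sums of projections. Such sums were recently used in \cite{GJL} to prove that quantum correlation sets need not be semialgebraic. Our two negative statements are short adaptations of these ideas. For quantum inputs, the same tracial moments occur in the synchronous correlations of \cite{BGH}, but we know of no earlier result showing that finite dimensions suffice there.

The main contribution is the positive result for the qubit. As in \cite{DPP} and \cite{Ru2}, we begin with the commutation relation satisfied by an optimizer. Here it turns out to be Sklyanin's system of relations (\cite{Sk}) with additional linear terms. Relations of this shape, together with a Lax matrix, were obtained from the reflection equation in \cite{LOZ}, and another route from $2\times2$ unitaries to the Sklyanin algebra appears in \cite{CDV}. A theorem of Smith and Stafford (\cite{SS}) lets us bound the kernels of linear pencils in an optimizer. In particular, the projection describing a large optimizer has trace close to $1/2$. For classical inputs, projections of trace $1/2$ are handled by Tsirelson's Clifford algebra construction (proposition 3.10 of \cite{DPP}). For a qubit there remain three first moments which are not determined by ranks. We control them by showing that the logarithmic determinant of a Lax matrix, suitably normalized, converges to a Green function. The resulting identities, combined with an explicit deformation, force limits of large optimizers to come from blocks of size at most two.

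The paper is organized as follows. Section \ref{prelim} collects what we need about traces and Sklyanin algebras. Section \ref{counts} defines the sets of edge counts and proves the negative results. Section \ref{extremal} derives the relations satisfied by extremal multigraphs on a qubit, and section \ref{large} studies them when the label algebra is large. The main theorems are proved in section \ref{closed}.

\section{\textbf{Preliminaries on Traces and Sklyanin Algebras}}\label{prelim}
A \textbf{tracial algebra} is a von Neumann algebra $N$ with a faithful normal tracial state $\tau$. We also write $\tau$ for the normalized trace on $M_2\otimes N$, and put $\|T\|_2^2=\tau(T^*T)$. The trace of the kernel projection of $T$ is denoted by $\tau(\ker T)$. The \textbf{size} of a finite factor is $k$ if it is $M_k$, and $\infty$ if it has type $\mathrm{II}_1$. We put $1/\infty=0$.

The Fuglede--Kadison determinant (\cite{FK}) of an invertible $T$ is multiplicative and is given by $\log\det T=\tau(\log|T|)$, the mean of the logarithms of the generalized singular values of $T$. These singular values are $1$-Lipschitz in the operator norm. If $T(\lambda)$ is holomorphic and invertible, then differentiating $\tau(\log T^*T)$ gives
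\begin{equation}\label{FK}
2\,\partial_\lambda \log\det T=\tau(T'T^{-1}).
\end{equation}
In particular $\log\det T$ is harmonic.

\textbf{Convention: $(i,j,l)$ always runs over the cyclic permutations of $(1,2,3)$, and $\ii=\sqrt{-1}$.} We write $\{A,B\}=AB+BA$. The Pauli matrices are $\sigma_1,\sigma_2,\sigma_3$, with $\sigma_i\sigma_j=\ii\sigma_l$, and $\sigma_0=1$.

\begin{defn}
A triple $c=(c_1,c_2,c_3)\in\mathbb R^3$ is \textbf{generic} if its entries are algebraically independent over $\mathbb Q$. For any $c$, put $J_l=c_l(c_l-c_i-c_j)$, and let $B=\bigoplus_n B_n$ be the graded algebra with generators $x_0,\dots,x_3$ and the eight relations
\begin{equation}\label{Brel}
\begin{gathered}
\sum_{\mu=0}^3x_\mu^2=0,\qquad \sum_{l=1}^3J_lx_l^2=0,\\
\{x_0,x_l\}+\ii[x_i,x_j]=0,\qquad c_l[x_0,x_l]+\ii(c_j-c_i)\{x_i,x_j\}=0.
\end{gathered}
\end{equation}
\end{defn}
In the generators $\ii x_0,x_1,x_2,x_3$, the second line defines the four dimensional Sklyanin algebra with parameters $(c_j-c_i)/c_l$. The first line sets its two central quadrics equal to zero. For generic $c$ the parameters avoid $0,\pm1$, so the following theorem of Smith and Stafford applies (\cite{SS}; see also section 1.9 of \cite{CS}).

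\begin{thm}\label{SSthm}
For generic $c$ there are a smooth elliptic quartic $E\subset\mathbb P^3$ and an automorphism $\gamma$ of $E$ such that, with $\mathcal L=\mathcal O_E(1)$,
\[
B_n=H^0(E,\mathcal L_n),\qquad \mathcal L_n=\mathcal L\otimes\gamma^*\mathcal L\otimes\dots\otimes(\gamma^{n-1})^*\mathcal L .
\]
The $x_\mu$ are the coordinate sections, and the product of $b\in B_n$ with $b'$ is $b\otimes(\gamma^n)^*b'$.
\end{thm}

\begin{lem}\label{order}
For generic $c$, the automorphism $\gamma$ has no periodic point.
\end{lem}
\begin{proof}
An automorphism of infinite order of an elliptic curve is a translation by a non-torsion point. So it suffices to show that $\gamma$ has infinite order.

Read as bilinear forms, the relations \eqref{Brel} vanish at $(p,p')$ whenever $p\in E$ and $p'=\gamma(p)$. With $\mathsf p=\sum p_\mu\sigma_\mu$ and $\mathsf h=\sum c_lp_l\sigma_l$, this gives $\mathsf p\mathsf p'=0$ and $\mathsf p\mathsf h'=\mathsf h\mathsf p'$. By the first equation $\mathsf p$ is proportional to $\binom u1(1,-v)$ for some $u,v\in\mathbb P^1$, and $\gamma(u,v)=(v,u')$ for some $u'$. By the second, $(1,-u)\mathsf h\binom v1=0$. This says $\sum c_lp_l^2=0$, or equivalently
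\[
Q(u,v):=c_1(1-uv)^2-c_2(1+uv)^2+c_3(u+v)^2=0 .
\]
Both $u$ and $u'$ are roots of $Q(\cdot,v)$. If $u'=u$ identically, then $p'=(-p_0,p_1,p_2,p_3)$. In that case $E$ lies on the three independent diagonal quadrics $\sum p_l^2=p_0^2$, $\sum c_lp_l^2=0$ and $\sum J_lp_l^2=0$, whose intersection is finite. Hence $u'$ is the other root, and the orbits of $\gamma$ obey
\[
u_{n+1}u_{n-1}=\frac{c_1-c_2+c_3u_n^2}{(c_1-c_2)u_n^2+c_3}.
\]
Suppose $\gamma^m=id$ with $m\geq1$. Then $u_m=u_0$ at a point $(c,u_0,u_1)$ of the irreducible hypersurface $Q=0$ for which $c_1,c_2,c_3,u_0$ are algebraically independent. This is a generic point over $\mathbb Q$, so $u_m=u_0$ at every point of the hypersurface where the recursion is defined. But $c=(9,9,8)$, $u_0=1$, $u_1=2$ gives $u_n=2^n$.
\end{proof}

\begin{lem}\label{eleven}
If $c$ is generic and $W,W'\subset B_1$ are two dimensional, then $\dim B/(WB+BW')\le 11$.
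\end{lem}
\begin{proof}
Degrees $0,1,2$ contribute at most $1$, $2$ and $4$, since $\dim B_2=8$ and $\dim WB_1\geq4$. Let $D,D'$ be the base divisors of the pencils $W,W'$. They have degree at most $2$.

Let $n\geq3$. Tensor the exact sequence
\[
0\to\mathcal L^{-1}(D)\to W\otimes\mathcal O_E\to\mathcal L(-D)\to0
\]
with $\gamma^*\mathcal L_{n-1}$. The left term then has positive degree, so its $H^1$ vanishes and $WB_{n-1}=H^0(\mathcal L_n(-D))$. Likewise $B_{n-1}W'=H^0(\mathcal L_n(-(\gamma^{n-1})^*D'))$. By Riemann--Roch, the sum of these subspaces has codimension $\deg\min(D,(\gamma^{n-1})^*D')$ in $B_n$. By lemma \ref{order}, a point of $D$ is carried to a given point of $D'$ by at most one power of $\gamma$. So these codimensions add up to at most $4$.
\end{proof}

\section{\textbf{Edge Counts of Confusability Multigraphs}}\label{counts}
Let $M=\bigoplus_aM_{n_a}$ act on $H_{in}=\bigoplus_a\mathbb C^{n_a}$. Let $\Phi:M\to O$ be a completely positive map, where $O$ is finite dimensional and acts in the same way on $H_{out}$, and put $N=O^{op}$. The Choi-type invariant $C_\Phi$ of \cite{HB} is a positive element of $M\otimes N$, and every positive element occurs. Using $C_\Phi^{1/2}$ to form a Stinespring module, we see that the confusability multigraph of $\Phi$ is
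\[
V=P\,(B(H_{in})\otimes N)\,P,
\]
where $P\in M\otimes N$ is the support projection of $C_\Phi$. By the proof of proposition 4.9 of \cite{HB}, the weighted edge indicator $\mathcal S_V$ acts on $B(H_{in})$ by $T\mapsto(id\otimes\tr_{H_{out}})(P(T\otimes1)P)$. Thus $\mathcal S_V/\dim H_{out}$ is a special case of the following definition, with $\tau$ the normalized trace of $H_{out}$.

\begin{defn}
Let $(N,\tau)$ be a tracial algebra and $P=\sum_\alpha m_\alpha\otimes Q_\alpha\in M\otimes N$ a projection. Its \textbf{edge count} is
\[
\mathcal S(P)=\sum_{\alpha,\alpha'}\tau(Q_\alpha Q_{\alpha'})\,m_\alpha\otimes m_{\alpha'}\in M\otimes M^{op}.
\]
Let $\E_k(M)$ be the convex hull of the edge counts with $N=M_r$, $r\le k$, and let $\E(M)=\bigcup_{k<\infty}\E_k(M)$. Let $\E_\infty(M)$ be the set of edge counts over all tracial algebras.
\end{defn}
Decomposing $N$ into blocks shows that $\E(M)$ is the convex hull of the operators $\mathcal S_V/\dim H_{out}$. Each $\E_k(M)$ is compact, and $\E_1(M)$ corresponds to classical labels. Let $\mathfrak A$ be the universal unital C* algebra generated by the coefficients of a projection in $M\otimes\mathfrak A$. Then $\E_\infty(M)$ is a continuous affine image of the tracial state space of $\mathfrak A$, so it is compact and convex.

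\begin{rem}
The edge counts of trace preserving maps are dense in $\E(M)$. Direct sums give rational convex combinations, so it is enough to approximate the count of one map $\Phi$. Rescale it so that $\Phi^*(1)\le1$, and put $R=(1-\Phi^*(1))^{1/2}$. The direct sum of $r$ copies of $\Phi/r$ and one copy of $x\mapsto RxR$ is a channel, and its edge count tends to that of $\Phi$ as $r\to\infty$.
\end{rem}

\subsection*{The degree of a label:}
Let $\Tr=\sum_an_a\tr_{n_a}$ on $M$, and put $d(P)=(\Tr\otimes id)(P)\in N$. Classically this is the number of inputs which reach a given output. We have $\tau(d(P)^2)=(\Tr\otimes\Tr)(\mathcal S(P))$. Multiplying the two legs of $\mathcal S(P)$ gives $(id\otimes\tau)(P)$, so $\tau(d(P))$ is also linear in $\mathcal S(P)$. Therefore, for $x\in\mathbb R$,
\[
F_x(\mathcal S(P))=\|d(P)-x\|_2^2
\]
defines a nonnegative affine function on $\E_\infty(M)$. If $N=M_k$ and $d(P)=x$, then
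\begin{equation}\label{rank}
kx=\sum_an_a\operatorname{rank}(P_a),
\end{equation}
where $P_a$ is the component of $P$ in $M_{n_a}\otimes M_k$.

The next proof transports the argument of \cite{DPP} along the quantum bijection between $M$ and a classical set given by maximally entangled bases (see \cite{MRV}).

\begin{prop}\label{five}
If $v=\dim M\geq5$, then some $F_x$ does not attain its infimum on $\E(M)$. In particular $\E(M)$ is not closed.
\end{prop}
\begin{proof}
Let $I$ be the interval with endpoints $(v\pm\sqrt{v^2-4v})/2$. By \cite{KRS}, for each rational $x\in I$ there are projections $p_1,\dots,p_v$ in a matrix algebra with sum $x1$.

Put $r=\prod_an_a$ and embed each $M_{n_a}$ unitally in $M_r$. Choose an orthonormal basis of maximally entangled vectors in each $\mathbb C^{n_a}\otimes\mathbb C^{n_a}$. These bases give mutually orthogonal projections $e_1,\dots,e_v\in M\otimes M_r$ with $(\Tr\otimes id)(e_\alpha)=1$. Then $P=\sum_\alpha e_\alpha\otimes p_\alpha$ is a projection with $d(P)=x$.

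Consequently $F_x$ has infimum $0$ on $\E(M)$ for every $x\in I$. If $x$ is irrational, \eqref{rank} shows that the infimum is not attained.
\end{proof}

\begin{prop}\label{unbounded}
For every $k\geq2$ we have $\E_{k-1}(M_2)\neq\E_k(M_2)$.
\end{prop}
\begin{proof}
Let $P$ project $\mathbb C^2\otimes\mathrm{Sym}^{k-1}\mathbb C^2$ onto $\mathrm{Sym}^k\mathbb C^2$. By Schur's lemma $d(P)$ is the scalar $x=2(k+1)/k$, so $F_x$ has a zero in $\E_k(M_2)$. By \eqref{rank}, the size of any block on which $d(P)=x$ is a multiple of $k$. So $F_x$ has no zero in $\E_{k-1}(M_2)$.
\end{proof}

\section{\textbf{Extremal Multigraphs on a Qubit}}\label{extremal}
From now until theorem \ref{final} we take $M=M_2$ and omit it from the notation. We replace $P$ by the symmetry (self-adjoint unitary)
\[
U=2P-1=\sum_{\mu=0}^3\sigma_\mu\otimes X_\mu .
\]
The $X_\mu$ are self-adjoint, and $U^2=1$ is equivalent to
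\begin{equation}\label{R1}
\sum_\mu X_\mu^2=1,\qquad \{X_0,X_l\}+\ii[X_i,X_j]=0 .
\end{equation}

\begin{nota}
The \textbf{moments} of $U$ are $h_0=\tau(X_0)$, the vector $h=(\tau(X_l))_{l=1}^3$, and the real symmetric $3\times3$ matrix $G$ with entries $\tau(X_lX_{l'})$.
\end{nota}
By \eqref{R1}, $\tau(X_0^2)=1-\tr G$ and $\tau(X_0X_l)=0$. So the coefficients of $4\mathcal S(P)$ in the basis $\sigma_\mu\otimes\sigma_\nu$ are $2+2h_0-\tr G$ and the entries of $h$ and $G$. We identify edge counts with moments through this injective affine map. A linear functional then has the form
\[
f(U)=2a_0h_0+2\,a\cdot h+\tr(CG),
\]
with $a_0\in\mathbb R$, $a\in\mathbb R^3$ and $C$ real symmetric. Fix a norm on these functionals. Let $\beta(f)$ and $\beta_k(f)$ be the maxima of $f$ on $\E_\infty$ and $\E_k$. They are continuous in $f$.

\begin{defn}
A functional $f$ is \textbf{generic} if the eigenvalues of $C$ form a generic triple. A \textbf{maximizer} of $f$ is a symmetry $U$ with $f(U)=\beta(f)$ whose coefficients generate a factor $N$. Its size is the size of $N$.
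\end{defn}
Generic functionals are dense. Every $f$ has a maximizer, because its maximum is attained at an extreme tracial state of $\mathfrak A$, and extreme tracial states are factorial.

Conjugating $U$ by $SU(2)\otimes1$ rotates $(X_1,X_2,X_3)$. So we may, and in this section do, assume that $C=\operatorname{diag}(c_1,c_2,c_3)$ with $c_1\geq c_2\geq c_3$. We call such an $f$ \textbf{diagonal}, and put
\[
\Gamma=\sum_{l=1}^3\sigma_l\otimes(c_lX_l+a_l).
\]
Then $\tau(U\Gamma)=\tr(CG)+a\cdot h$, and
\begin{equation}\label{R2}
[U,\Gamma]=\sum_l\sigma_l\otimes\Big(c_l[X_0,X_l]+\ii(c_j-c_i)\{X_i,X_j\}+2\ii(a_jX_i-a_iX_j)\Big).
\end{equation}

\begin{lem}\label{gradient}
There is a constant $\kappa$, depending only on $f$, such that every symmetry $U$ over a tracial algebra satisfies
\[
\|[U,\Gamma]\|_2^2\le\kappa\,(\beta(f)-f(U)).
\]
\end{lem}
\begin{proof}
The operator $A=[\Gamma,U]$ is skew-adjoint. Put $U_t=e^{tA}Ue^{-tA}$, along which $h_0$ is constant. The derivative of $f(U_t)$ at $0$ is $2\tau(\Gamma[A,U])=2\|A\|_2^2$. The second derivative is a sum of traces containing $A$ twice, with all other factors bounded in operator norm. By H\"older's inequality it is bounded, for all $t$, by $\kappa'\|A\|_2^2$ with $\kappa'>0$ depending only on $f$. Taking $t=2/\kappa'$ gives $\beta(f)\geq f(U)+2\|A\|_2^2/\kappa'$.
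\end{proof}

\begin{prop}\label{central}
If $U$ is a maximizer of $f$, then $[U,\Gamma]=0$, and
\[
Z=\sum_l\,(J_lX_l^2+2a_lc_lX_l)
\]
is a scalar.
\end{prop}
\begin{proof}
The first assertion follows from lemma \ref{gradient}. Put $t_l=-\frac12c_l(c_i+c_j)$ and $T=\sum_l\sigma_l\otimes t_lX_l$. The $\sigma_l$-coefficient of $\Gamma^2+\{U,T\}$ is
\[
t_l\{X_0,X_l\}+\ii(c_ic_j+t_i+t_j)[X_i,X_j].
\]
It vanishes by \eqref{R1}, since $c_ic_j+t_i+t_j=t_l$. The $\sigma_0$-coefficient is $Z+|a|^2$. Now $U$ commutes with $\Gamma^2$, and it commutes with $\{U,T\}$ because $U^2=1$. So $Z$ commutes with every $X_\mu$ and lies in the center of the factor $N$.
\end{proof}

Thus the coefficients of a maximizer satisfy the relations \eqref{Brel} up to terms of lower degree. This gives the following bound on kernels.

\begin{prop}\label{kernel}
Let $U$ be a maximizer of size $k\le\infty$ of a generic diagonal $f$. Let $u,v\in\mathbb C^4$ be not both zero, and suppose that the number of nonzero entries of $u$ is not exactly one. Then $T=\sum_\mu\sigma_\mu\otimes(u_\mu X_\mu+v_\mu)$ satisfies
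\[
\tau(\ker T)\le\frac12+\frac3{2k}.
\]
\end{prop}
\begin{proof}
If $u=0$, then $T$ is a nonzero $2\times2$ matrix and the bound is clear. Otherwise choose a unit vector $\xi\in\mathbb C^2$ which is not an eigenvector of $\sigma_1$, $\sigma_2$ or $\sigma_3$. Any two of the vectors $\sigma_\mu\xi$ are then independent. So the two entries of the column $T(\xi\otimes1)$ are affine expressions in the $X_\mu$ whose linear parts span a two dimensional space $W'\subset B_1$. Let $e\in N$ project onto the common kernel of these entries. Then $\xi\xi^*\otimes e$ is the meet of $\xi\xi^*\otimes1$ and the kernel projection of $T$, whence
\[
\tau(\ker T)\le\tfrac12+\tfrac12\tau(e).
\]

\textbf{Claim:} $\dim eNe\le11$.

\textbf{Proof of claim:} Let $W$ consist of the linear forms whose coefficients are the complex conjugates of those of forms in $W'$. Then $\ell(X)e\in\mathbb Ce$ for $\ell\in W'$, and taking adjoints, $e\ell(X)\in\mathbb Ce$ for $\ell\in W$. Let $A_n$ be the span of the words of length at most $n$ in the $X_\mu$, with $A_{-1}=0$. By \eqref{R1}, \eqref{R2} and proposition \ref{central}, substitution gives a surjection $B_n\to eA_ne/eA_{n-1}e$. It vanishes on $WB_{n-1}+B_{n-1}W'$. By lemma \ref{eleven}, $\bigcup_neA_ne$ has dimension at most $11$. This space is weakly dense in $eNe$, which proves the claim.

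It follows that $e=0$ if $k=\infty$, and that $e$ has rank at most $3$ if $k<\infty$. In both cases $\tau(e)\le3/k$.
\end{proof}

We end this section with two situations in which small blocks suffice.

\begin{lem}\label{small}
Let $U$ be a symmetry over a tracial algebra.
\begin{enumerate}
\item If $X_0=0$, then the moments of $U$ are an average of the moments of symmetries $\sum_lz_l\sigma_l$, with $z$ a unit vector in $\mathbb R^3$.
\item If $X_3$ is a scalar, then the moments of $U$ lie in $\E_2$.
\end{enumerate}
\end{lem}
\begin{proof}
In case (1), \eqref{R1} says that $X_1,X_2,X_3$ commute and have joint spectrum in the unit sphere.

In case (2), let $X_3=x$. The tracial states of $\mathfrak A$ which vanish on $(X_3-x)^2$ form a closed face. By the Krein--Milman theorem and compactness of $\E_2$, we may assume that the $X_\mu$ generate a factor. By \eqref{R1},
\[
\{X_0,X_1\}=\{X_0,X_2\}=0,\qquad [X_1,X_2]=2\ii xX_0 .
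\]
Hence $[X_1^2,X_2]=\{X_1,[X_1,X_2]\}=0$, and similarly $[X_2^2,X_1]=0$. So $X_0^2,X_1^2,X_2^2$ are central, and therefore scalar. If $x\neq0$, the factor is generated by $X_1$ and $X_2$. If $x=0$, then $X_1X_2$ is also scalar, so $X_1$ and $X_2$ are linearly dependent. In either case the factor is generated by two self-adjoint elements with scalar squares, hence by two projections. Such a factor has size at most $2$.
\end{proof}

\section{\textbf{Extremal Multigraphs with Many Labels}}\label{large}
In this section $f$ is diagonal. We construct two linear pencils in the $X_\mu$ whose product is a scalar at every maximizer. They play the role of the Lax matrices of \cite{Sk} and \cite{LOZ}, but we verify what we need directly.

\begin{nota}
Put $c_0=0$, $s=c_1+c_2+c_3$ and $\rho_l=\frac12(c_i+c_j-c_l)$. For $\lambda\in\mathbb C$ choose roots $w_\mu$ with $w_\mu^2=\lambda-c_\mu$, and define
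\[
y=w_0w_1w_2w_3,\qquad q_l=w_0w_l+w_iw_j,\qquad b_l=a_l/q_l,
\]
\[
\tilde w_\mu=w_\mu\Big(\frac s2-\lambda-c_\mu\Big)-\prod_{\nu\neq\mu}w_\nu .
\]
For a symmetry $U$, define
\begin{align*}
L&=\sigma_0\otimes w_0X_0+\sum_l\sigma_l\otimes(w_lX_l-w_0b_l),\\
\tilde L&=\sigma_0\otimes\tilde w_0X_0+\sum_l\sigma_l\otimes(\tilde w_lX_l+\tilde w_0b_l).
\end{align*}
\end{nota}
Since $\frac s2-\lambda-c_\mu=w_\mu^2-\frac12\sum_\nu w_\nu^2$, direct expansion gives the identities
\begin{gather}
w_0\tilde w_l+w_l\tilde w_0=w_i\tilde w_j+w_j\tilde w_i=-q_iq_j,\label{I1}\\
w_0\tilde w_l-w_l\tilde w_0=-c_lq_l,\qquad w_i\tilde w_j-w_j\tilde w_i=-(c_j-c_i)q_l,\label{I2}\\
w_l\tilde w_l=w_0\tilde w_0+\tfrac12J_l,\label{I3}\\
\tilde w_0=\rho_lw_0-w_lq_l,\qquad q_l\,(w_0w_l-w_iw_j)=2\rho_l\lambda-c_ic_j.\label{I4}
\end{gather}
When $\lambda\to\infty$ with all $w_\mu\sim\lambda^{1/2}$, we have convergent expansions
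\begin{equation}\label{infty}
\begin{aligned}
L&=\lambda^{1/2}\Big(U-\frac{\Gamma}{2\lambda}+O(\lambda^{-2})\Big),\\
\tilde L&=-2\lambda^{3/2}\Big(U+\frac{\Gamma-sU}{2\lambda}+O(\lambda^{-2})\Big).
\end{aligned}
\end{equation}

\begin{lem}\label{lax}
If $U$ is a maximizer of $f$, then $L\tilde L$ equals the scalar
\[
\Delta=w_0\tilde w_0\Big(1-\sum_lb_l^2\Big)+\frac Z2 .
\]
\end{lem}
\begin{proof}
Write $L_\mu,\tilde L_\mu$ for the coefficients of $\sigma_\mu$. The $\sigma_l$-coefficient of $L\tilde L$ is $L_0\tilde L_l+L_l\tilde L_0+\ii(L_i\tilde L_j-L_j\tilde L_i)$. By \eqref{I1} and \eqref{I2} it equals
\begin{multline*}
-\tfrac12q_iq_j\big(\{X_0,X_l\}+\ii[X_i,X_j]\big)\\
-\tfrac12q_l\big(c_l[X_0,X_l]+\ii(c_j-c_i)\{X_i,X_j\}+2\ii(a_jX_i-a_iX_j)\big).
\end{multline*}
This vanishes by \eqref{R1}, \eqref{R2} and proposition \ref{central}. By \eqref{I2} and \eqref{I3}, the $\sigma_0$-coefficient $\sum_\mu L_\mu\tilde L_\mu$ equals $\Delta$.
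\end{proof}

\subsection*{The determinant on the elliptic curve:}
Let $f$ be generic and $U$ a maximizer. Let $\mathcal R$ be the compact Riemann surface of $y^2=\prod_\mu(\lambda-c_\mu)$, with points $\infty_\pm$ at which $y\sim\pm\lambda^2$. A point of $\mathcal R$ determines the $w_\mu$ up to an even number of sign changes. Changing the signs of $w_i$ and $w_j$ conjugates $L$ and $\tilde L$ by $\sigma_l$, and changing all four signs negates both. So $\Delta$ is a meromorphic function on $\mathcal R$, and it is nonzero by \eqref{infty}. Moreover
\[
\varphi=\log\det L-\log\det\tilde L
\]
is well defined and harmonic outside a finite subset of $\mathcal R$. Conjugating the $w_\mu$ replaces $L$ and $\tilde L$ by their adjoints, so
\begin{equation}\label{real}
\varphi(\bar\lambda,\bar y)=\varphi(\lambda,y).
\end{equation}
We say that a function has \textbf{charge} $\nu$ at a point if it equals $\nu\log|\epsilon|$ plus a harmonic function near that point, where $\epsilon$ is a local parameter.

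\begin{prop}\label{charges}
Let $U$ be a maximizer of size $k\le\infty$ of a generic diagonal $f$. There are real numbers $\nu_\zeta$, $\zeta\in\mathcal R$, at most eight of them nonzero and with $\sum_\zeta|\nu_\zeta|\le24/k$, such that $\varphi$ has charge $\pm1+\nu_{\infty_\pm}$ at $\infty_\pm$ and charge $\nu_\zeta$ at every other point $\zeta$.
\end{prop}
\begin{proof}
At a point $\zeta$, let $m$ be the least order of the coefficients $w_\mu,w_0b_l$ of $L$, and let $\tilde m$ be the least order of the coefficients $\tilde w_\mu,\tilde w_0b_l$ of $\tilde L$. At $\infty_\pm$ these orders are half-integers. We first compute them.

By \eqref{I4} and genericity, $q_l$ has exactly one finite zero on $\mathcal R$. It is simple and lies over $\lambda_l=c_ic_j/(2\rho_l)$. The three $\lambda_l$ are distinct and differ from the $c_\mu$. At this zero $\tilde w_0=\rho_lw_0\neq0$, so $(m,\tilde m)=(-1,-1)$ there if $a_l\neq0$. At all other finite points $(m,\tilde m)=(0,0)$, since by \eqref{I2} the $\tilde w_\mu$ have no common zero. At $\infty_+$, \eqref{infty} gives $(m,\tilde m)=(-\frac12,-\frac32)$.

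At $\infty_-$ take $w_0\sim-\lambda^{1/2}$ and $w_l\sim\lambda^{1/2}$. Then $q_l\to-\rho_l\neq0$ by \eqref{I4}. By \eqref{I1} and \eqref{I2}, the products $w_0\tilde w_l$ and $w_l\tilde w_0$ are bounded, and their difference does not tend to zero. So $(m,\tilde m)=(-\frac12,\frac12)$.

Thus $m-\tilde m$ is $\pm1$ at $\infty_\pm$ and $0$ elsewhere. Write $L=\epsilon^mL^\circ$ and $\tilde L=\epsilon^{\tilde m}\tilde L^\circ$. The scalar $L^\circ\tilde L^\circ$ is holomorphic at $\zeta$; let $r_\zeta\geq0$ be its order. The orders of $\Delta$ sum to zero, so
\[
\sum_\zeta r_\zeta=-\sum_\zeta(m+\tilde m)\le8 .
\]

\textbf{Claim:} $\log\det L^\circ-\log\det\tilde L^\circ$ has a charge $\nu_\zeta$ at $\zeta$, and $|\nu_\zeta|\le3r_\zeta/k$.

\textbf{Proof of claim:} We check that proposition \ref{kernel} applies to $L^\circ(\zeta)$ and $\tilde L^\circ(\zeta)$. The vector $w$, rescaled by $\lambda^{-1/2}$ if $\zeta=\infty_\pm$, has at least three nonzero entries at $\zeta$. For $L^\circ(\zeta)$, the vector $u$ of coefficients of the $X_\mu$ is a multiple of $w$. For $\tilde L^\circ(\zeta)$, it satisfies $w_0u_l+w_lu_0=w_iu_j+w_ju_i$ by \eqref{I1}. If it had exactly one nonzero entry, three entries of $w$ would vanish. So both operators have kernels of trace at most $\frac12+\frac3{2k}$.

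Fix $\eta>0$. For small $\epsilon$, the singular values of $L^\circ$ are then bounded away from zero, except for a proportion at most $\frac12+\frac3{2k}+\eta$ of them. All of them are at least a constant times $|\epsilon|^{r_\zeta}$, because $\tilde L^\circ$ is bounded. Therefore
\[
\log\det L^\circ\geq\Big(\frac12+\frac3{2k}+\eta\Big)r_\zeta\log|\epsilon|-O(1),
\]
and the same holds for $\tilde L^\circ$. The two logarithms add up to $r_\zeta\log|\epsilon|+O(1)$. So their difference has absolute value at most $(3/k+2\eta)\,r_\zeta\log(1/|\epsilon|)+O(1)$. By B\^ocher's theorem, a harmonic function on a punctured disc with this growth has a charge at the puncture. Letting $\eta\to0$ proves the claim, and the proposition follows.
\end{proof}

As $k\to\infty$ only the charges $\pm1$ survive, and they determine $\varphi$. This gives two identities between moments.

\begin{prop}\label{identities}
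Let $f_n\to f$ be generic diagonal functionals, and suppose that the limit has $c_1<0$. Let $U_n$ be maximizers of $f_n$ with sizes $k_n\to\infty$, the value $\infty$ being allowed. Suppose that their moments converge to those of a symmetry $U$. Then $t=\tr(CG)+a\cdot h$, formed from $f$ and $U$, satisfies
\begin{equation}\label{F1}
c_2\le t\le c_1 .
\end{equation}
If moreover $c_1>c_2$ and $a_1\neq0$, then
\begin{equation}\label{F2}
(c_1-c_2)(c_1-c_3)\,h_1=(t-c_1)\,a_1 .
\end{equation}
\end{prop}
\begin{proof}
On the upper half plane we use the principal roots $w_\mu$. There each $q_l$ has positive imaginary part, so $L$ and $\tilde L$ are holomorphic, whether or not $c$ is generic.

\textbf{Claim:} For some $t_*\in[c_2,c_1]$, the pencils of $f$ and $U$ satisfy
\begin{equation}\label{green}
y\;\tau(L'\tilde L-L\tilde L')=-(\lambda-t_*)\,\tau(L\tilde L)
\end{equation}
on the upper half plane.

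\textbf{Proof of claim:} First fix a large $n$ and use the parameters of $f_n$, so that $c_3<c_2<c_1<0$. Let $K=[c_3,c_2]\cup[c_1,0]$, and let $y(\lambda)\sim\lambda^2$ be the branch of $y$ on $\mathbb C\setminus K$. Let $g$ be the Green function of the complement of $K$ in the Riemann sphere. Choose $t_n\in(c_2,c_1)$ with $\int_{c_2}^{c_1}(\lambda-t_n)\,d\lambda/y=0$. As $y$ is imaginary on $K$, the real part of the primitive of $(\lambda-t_n)/y$ based at $0$ vanishes on $K$, and so equals $g(\cdot,\infty)$. Thus
\[
2\,\partial_\lambda g(\lambda,\infty)=(\lambda-t_n)/y .
\]
Put $\varphi_\pm(\lambda)=\varphi(\lambda,\pm y(\lambda))$. The sum of these functions descends to the sphere, so by proposition \ref{charges}
\[
\varphi_++\varphi_-=\text{const}+\sum_r\nu_r\log|\lambda-z_r|,\qquad\sum_r|\nu_r|\le24/k_n .
\]
By \eqref{real}, their difference vanishes along $K$. In particular it has no charges over $K$, and the maximum principle gives
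\[
\varphi_+-\varphi_-=-2g(\cdot,\infty)+\sum_r\nu_r'\,g(\cdot,z_r'),\qquad\sum_r|\nu'_r|\le24/k_n .
\]
Each sum has at most eight terms.

Now let $n\to\infty$. Pass to a subsequence along which $t_n\to t_*$ and the points $z_r,z_r'$ converge on the sphere. Choose a closed disc in the upper half plane which avoids their limits. Since the limit of $c_1$ is negative, the sets $K$ eventually contain a fixed interval. Comparison with the Green function of the complement of that interval shows that the positive harmonic functions $g(\cdot,z_r')$ are uniformly bounded on the disc. Their gradients are therefore uniformly bounded on a smaller disc, as are those of $\log|\lambda-z_r|$. Adding the last two displays, we obtain on that disc
\[
2\,\partial_\lambda\varphi_+=-(\lambda-t_n)/y+O(1/k_n).
\]
By \eqref{FK} and lemma \ref{lax}, the left side is $\tau(L'\tilde L-L\tilde L')/\tau(L\tilde L)$. Its numerator and denominator depend continuously on $(c,a)$ and the moments. Clearing denominators and taking the limit gives \eqref{green} on the disc. Analytic continuation proves the claim.

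Let $\Theta=\tau(L'\tilde L-L\tilde L')/\tau(L\tilde L)$ for the limit data. The denominator is not identically zero by \eqref{infty}, so $\Theta=-(\lambda-t_*)/y$. If $L=\alpha A$ and $\tilde L=\tilde\alpha\tilde A$ with scalar functions $\alpha,\tilde\alpha$, then
\begin{equation}\label{factor}
\Theta=\Big(\log\frac\alpha{\tilde\alpha}\Big)'+\frac{\tau(A'\tilde A-A\tilde A')}{\tau(A\tilde A)}.
\end{equation}
Applying this to \eqref{infty} gives
\[
\Theta=-\frac1\lambda+\frac{\tau(U\Gamma)-s/2}{\lambda^2}+O(\lambda^{-3}).
\]
The expansion of $-(\lambda-t_*)/y$ is the same with $t_*$ in place of $\tau(U\Gamma)=t$. Hence $t=t_*$, which proves \eqref{F1}.

Suppose now that $c_1>c_2$ and $a_1\neq0$. Then $\rho_1<0$, and $\lambda_1=c_2c_3/(2\rho_1)$ satisfies
\begin{equation}\label{lambda1}
2\rho_1(\lambda_1-c_1)=(c_1-c_2)(c_1-c_3),\qquad 2\rho_1(\lambda_1-c_2)=c_2(c_1-c_2).
\end{equation}
So $c_2<\lambda_1<c_1$, and the $w_\mu$ continue holomorphically to a neighborhood of $\lambda_1$. At this point $w_0,w_1$ are positive imaginary and $w_2,w_3$ are positive. Hence $q_2$, $q_3$ and $w_0w_1-w_2w_3$ are nonzero. By \eqref{I4} and \eqref{I2}, at $\lambda_1$ we have
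\[
q_1=0,\quad q_1'=\frac{\rho_1}{w_0w_1},\quad \tilde w_0=\rho_1w_0,\quad \frac{\tilde w_1}{\tilde w_0}=\frac{w_1}{w_0},\quad y=-\lambda_1(\lambda_1-c_1).
\]
Use \eqref{factor} with $\alpha=-w_0b_1$ and $\tilde\alpha=\tilde w_0b_1$. Since $\tilde\alpha/\alpha=-\rho_1+w_1q_1/w_0$, the first term equals $1/\lambda_1$ at $\lambda_1$. Both $A$ and $\tilde A$ are holomorphic at $\lambda_1$ with value $\sigma_1\otimes1$, and their $\sigma_1$-coefficients are
\[
1-\frac{w_1q_1}{w_0a_1}X_1\qquad\text{and}\qquad1+\frac{\tilde w_1q_1}{\tilde w_0a_1}X_1 .
\]
So the second term equals $-2\rho_1h_1/(\lambda_1a_1)$. Therefore
\[
1-\frac{2\rho_1h_1}{a_1}=\frac{\lambda_1-t}{\lambda_1-c_1},
\]
which is \eqref{F2} by \eqref{lambda1}.
\end{proof}

\section{\textbf{Closedness of the Set of Edge Counts}}\label{closed}
Proposition \ref{identities} uses only the first order condition on the $U_n$. We now combine it with global maximality.

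\begin{prop}\label{limit}
Let $f_n\to f\neq0$ be generic functionals, with maximizers $U_n$ of sizes $k_n\to\infty$, the value $\infty$ being allowed. If the moments of $U_n$ converge, then their limit lies in $\E_2$, and $\beta(f)=\beta_1(f)$.
\end{prop}
\begin{proof}
Rotate each $f_n$ to diagonal form and pass to a subsequence along which the rotations converge. Since $\E_1$, $\E_2$ and $\E_\infty$ are rotation invariant, we may assume that the $f_n$ and $f$ are diagonal. By compactness of $\E_\infty$, the limit moments are those of a symmetry $U$ over a tracial algebra, and $f(U)=\beta(f)$.

Proposition \ref{kernel}, applied to $U_n\pm1$, gives $|\tau(U_n)|\le3/k_n$. So $h_0=0$. Let $f^\circ$ be $f$ with $a_0$ replaced by $0$. For any symmetry, $(-X_0,X_1,X_2,X_3)$ satisfies \eqref{R1} in the opposite algebra. This operation negates $h_0$ and preserves the other moments. Hence
\[
\beta(f)\geq\beta(f^\circ)\geq f^\circ(U)=f(U)=\beta(f),
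\]
and $U$ attains the maximum of $f^\circ$. Also $f^\circ\neq0$, since otherwise $\beta(f)=0$, whereas the symmetries $\pm1$ give $\beta(f)\geq2|a_0|>0$. It now suffices to show that the moments of $U$ lie in $\E_2$, and that $\beta(f^\circ)$ is attained by some $\sum_lz_l\sigma_l$ with $|z|=1$.

\textbf{The case $c_1\geq0$:} There are a unit vector $z\in\mathbb R^3$ and $\lambda\geq c_1$ with $(\lambda-c_l)z_l=a_l$ for all $l$. Indeed, this is clear if $\sum a_l^2/(\lambda-c_l)^2$ takes the value $1$ on $(c_1,\infty)$. Otherwise this sum stays below $1$, and we take $\lambda=c_1$ and adjust $z_1$. Using $\sum_\mu X_\mu^2=1$, we find
\[
f^\circ\Big(\sum_lz_l\sigma_l\Big)-f^\circ(U)=\lambda\|X_0\|_2^2+\sum_l(\lambda-c_l)\|X_l-z_l\|_2^2 .
\]
The left side is nonpositive and every term on the right is nonnegative. So all of them vanish, and $\sum_l z_l\sigma_l$ attains $\beta(f^\circ)$. If $\lambda>0$, then $X_0=0$. If $\lambda=0$, then $c_1=0$ and $a=-Cz$, so $f^\circ\neq0$ forces $c_3<0$, and then $X_3=z_3$. Lemma \ref{small} applies in both cases.

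\textbf{The case $c_1<0$:} By lemma \ref{small}(1), it suffices to prove that $X_0=0$. By \eqref{F1}, $t=\tr(CG)+a\cdot h\le c_1$.

We first arrange that $a_1h_1=0$. If $c_1=c_2$, a rotation of the first two coordinates makes $a_1=0$ without changing $C$ or $t$. Suppose $c_1>c_2$ and $a_1\neq0$. The symmetry $-\sigma_1U\sigma_1$ has coefficients $(-X_0,-X_1,X_2,X_3)$, and comparing it with $U$ gives $a_1h_1\geq0$. On the other hand, \eqref{F2} and $t\le c_1$ give $a_1h_1\le0$.

Now define a symmetry $U_\theta$ over $N\otimes M_2$ by the coefficients
\begin{align*}
X_0^\theta&=\cos\theta\,X_0\otimes\sigma_3,&X_1^\theta&=\cos\theta\,X_1\otimes\sigma_3+\sin\theta\,1\otimes\sigma_1,\\
X_2^\theta&=\cos\theta\,X_2\otimes1,&X_3^\theta&=\cos\theta\,X_3\otimes1 .
\end{align*}
These satisfy \eqref{R1}. Since $a_1h_1=0$,
\begin{align*}
f^\circ(U_\theta)&=\cos^2\theta\,\tr(CG)+c_1\sin^2\theta+2\cos\theta\;a\cdot h\\
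&=f^\circ(U)+(c_1-t)\sin^2\theta-(1-\cos\theta)^2\,a\cdot h .
\end{align*}
As $t\le c_1$, it follows that $0\le\beta(f^\circ)-f^\circ(U_\theta)=O(\theta^4)$.

Apply \eqref{R2} to $U_\theta$. In the term with $l=1$, the component in $N\otimes\sigma_2$ is $2\ii c_1\cos\theta\sin\theta\,X_0\otimes\sigma_2$. So lemma \ref{gradient} gives
\[
4c_1^2\cos^2\theta\sin^2\theta\,\|X_0\|_2^2=O(\theta^4).
\]
Letting $\theta\to0$, we conclude that $X_0=0$.
\end{proof}

\begin{thm}\label{qubit}
The edge counts on a qubit have the following properties.
\begin{enumerate}
\item $\E(M_2)=\E_\infty(M_2)$. In particular $\E(M_2)$ is compact.
\item For every $\varepsilon>0$ there is $k<\infty$ such that every linear functional $f$ with $\beta(f)>\beta_1(f)+\varepsilon\|f\|$ satisfies $\beta(f)=\beta_k(f)$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Let $\mathcal T$ be the set of moments of maximizers of generic functionals with $1\le\|f\|\le2$. The closed convex hull of $\mathcal T$ is $\E_\infty$, because their support functions agree on a dense set of directions. By Milman's converse to the Krein--Milman theorem, every extreme point of $\E_\infty$ is a limit of points of $\mathcal T$. Pass to a subsequence along which the functionals converge and the sizes either stay bounded by some $k$ or tend to infinity. In the first case the limit lies in the compact set $\E_k$. In the second it lies in $\E_2$ by proposition \ref{limit}. Thus the convex set $\E$ contains every extreme point of $\E_\infty$. A compact convex subset of $\mathbb R^{10}$ is the convex hull of its extreme points, so $\E=\E_\infty$.

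(2) Suppose this fails for some $\varepsilon$. Then for every $n$ there is a functional $f_n$ with $1<\|f_n\|<2$ such that
\[
\beta(f_n)>\beta_1(f_n)+\varepsilon\qquad\text{and}\qquad\beta(f_n)>\beta_n(f_n).
\]
These conditions are open, so we may take $f_n$ generic. Any maximizer of $f_n$ has size greater than $n$. Along a subsequence, $f_n\to f\neq0$ and the moments of these maximizers converge. Proposition \ref{limit} gives $\beta(f)=\beta_1(f)$, contradicting $\beta(f)\geq\beta_1(f)+\varepsilon$.
\end{proof}

\begin{rem}
The proof of (2) is by compactness and gives no explicit value of $k$. By proposition \ref{unbounded}, $k$ must tend to infinity as $\varepsilon\to0$.
\end{rem}

We can now answer the question asked in the introduction.

\begin{thm}\label{final}
For a noncommutative finite dimensional C* algebra $M$, the following are equivalent:
\begin{enumerate}
\item $M\cong M_2$.
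\item $\E(M)=\E_\infty(M)$.
\item $\E(M)$ is closed.
\item Every real linear function of $\mathcal S_V/\dim H_{out}$ attains its supremum as $V$ ranges over the confusability multigraphs of completely positive maps from $M$ to finite dimensional C* algebras.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem \ref{qubit} gives (1)$\Rightarrow$(2), and compactness of $\E_\infty(M)$ gives (2)$\Rightarrow$(3). If $\E(M)$ is closed then it is compact, so a linear function attains its maximum at an extreme point. Such a point is the edge count of a multigraph with a single block of labels, which proves (3)$\Rightarrow$(4). Finally, a noncommutative $M$ other than $M_2$ has dimension at least $5$, so proposition \ref{five} gives (4)$\Rightarrow$(1).
\end{proof}

\begin{thebibliography}{MRV}
\bibitem[BGH]{BGH} M. Brannan, P. Ganesan and S. J. Harris, \emph{The quantum-to-classical graph homomorphism game}, arXiv:2009.07229.
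\bibitem[CS]{CS} A. Chirvasitu and S. P. Smith, \emph{Exotic elliptic algebras}, arXiv:1502.01744.
\bibitem[CDV]{CDV} A. Connes and M. Dubois-Violette, \emph{Noncommutative finite-dimensional manifolds I. Spherical manifolds and related examples}, Comm. Math. Phys. 230 (2002), 539--579.
\bibitem[DSW]{DSW} R. Duan, S. Severini and A. Winter, \emph{Zero-error communication via quantum channels, noncommutative graphs, and a quantum Lov\'asz number}, IEEE Trans. Inform. Theory 59 (2013), 1164--1174.
\bibitem[DPP]{DPP} K. Dykema, V. I. Paulsen and J. Prakash, \emph{Non-closure of the set of quantum correlations via graphs}, Comm. Math. Phys. 365 (2019), 1125--1142.
\bibitem[FK]{FK} B. Fuglede and R. V. Kadison, \emph{Determinant theory in finite factors}, Ann. of Math. 55 (1952), 520--530.
\bibitem[GJL]{GJL} M. Gao, Z. Ji and C. Liu, \emph{Quantum behaviors are not semialgebraic}, arXiv:2609.18865.
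\bibitem[HB]{HB} S. A. Hossain and A. Bhattacharya, \emph{A multigraph approach to confusability in quantum channels}, arXiv:2604.06072.
\bibitem[KRS]{KRS} S. A. Kruglyak, V. I. Rabanovich and Yu. S. Samoilenko, \emph{On sums of projections}, Funct. Anal. Appl. 36 (2002), 182--195.
\bibitem[LOZ]{LOZ} A. M. Levin, M. A. Olshanetsky and A. V. Zotov, \emph{Painlev\'e VI, rigid tops and reflection equation}, Comm. Math. Phys. 268 (2006), 67--103.
\bibitem[MR]{MR} M. Musat and M. R{\o}rdam, \emph{Non-closure of quantum correlation matrices and factorizable channels that require infinite dimensional ancilla}, Comm. Math. Phys. 375 (2020), 1761--1776.
\bibitem[MRV]{MRV} B. Musto, D. Reutter and D. Verdon, \emph{A compositional approach to quantum functions}, J. Math. Phys. 59 (2018), 081706.
\bibitem[Pi]{Pi} I. Pitowsky, \emph{Correlation polytopes: their geometry and complexity}, Math. Programming 50 (1991), 395--414.
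\bibitem[Ru1]{Ru1} T. B. Russell, \emph{Geometry of the set of synchronous quantum correlations}, arXiv:1905.06223.
\bibitem[Ru2]{Ru2} T. B. Russell, \emph{Two-outcome synchronous correlation sets and Connes' embedding problem}, arXiv:1910.01696.
\bibitem[Sk]{Sk} E. K. Sklyanin, \emph{Some algebraic structures connected with the Yang--Baxter equation}, Funct. Anal. Appl. 16 (1982), 263--270.
\bibitem[SS]{SS} S. P. Smith and J. T. Stafford, \emph{Regularity of the four dimensional Sklyanin algebra}, Compositio Math. 83 (1992), 259--289.
\end{thebibliography}
\end{document}
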